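# Bounding the speed of Inexact-Newton methods for complementarity problems by means of the handicap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The horizontal linear complementarity problem is written as the system $(Qy+Rz-b,\;y^Tz)=0$ on the nonnegative orthant, and the Inexact-Newton algorithm of Andreani and Martínez is started at a feasible point. Problems with handicap at most $\kappa$ and dimension $O(\log\kappa)$ are constructed on which halving the residual takes $\Omega(\sqrt\kappa)$ iterations, however the directions are chosen. It takes $\Omega(\kappa)$ iterations if the subproblems are solved exactly with a large step bound. For extrapolation factors up to 2, the first bound is given by a Chebyshev polynomial, and it is the best possible one for strictly feasible problems to which two trivial pairs of variables are appended. It is also shown that, in the worst case, exactly $\lceil \pi/(4\arcsin (1+4\kappa)^{-1/2})\rceil$ segments are needed to join a strictly feasible point to a solution within its level set. The matching upper bounds are existence results, not algorithms.

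**Keywords.** Complementarity, Inexact-Newton method, sufficient matrices, handicap, lower bounds.

**AMS:** 65H10, 90C33, 90C60

## 1 Introduction

Given $Q,R\in\mathbb R^{q\times q}$ and $b\in\mathbb R^q$, the Horizontal Linear Complementarity Problem (HLCP) asks for $x=(y,z)\ge0$ such that

$$F(x)\equiv\begin{pmatrix}u(x)\\ f(x)\end{pmatrix}\equiv\begin{pmatrix}Qy+Rz-b\\ y^Tz\end{pmatrix}=0. \tag{1}$$

A point $x\ge0$ is *feasible* if $u(x)=0$, and *strictly feasible* if moreover $x>0$.

Andreani and Martínez [3] solve (1) with an Inexact-Newton algorithm that accepts any direction $d$, up to a size bound, for which

$$x_k+d\ge0,\qquad \|F(x_k)+F'(x_k)d\|\le\theta_k\|F(x_k)\|,$$

where $\theta_k<1$ and $\|\cdot\|$ is the Euclidean norm. They prove that the stationary points of a feasible row-sufficient problem are solutions (see also [2]), and they give conditions for superlinear convergence. We ask how fast the algorithm can be when its freedom to choose $d$ is used as well as possible.

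The answer depends on the *handicap*, which is the least $\kappa\ge0$ such that

$$Qv+Rw=0\quad\Longrightarrow\quad v^Tw\ge-4\kappa\sum_{i}\max\{v_iw_i,0\}. \tag{2}$$

This condition comes from Kojima, Megiddo, Noma and Yoshise [11]. Monotone problems have handicap zero. For $R=-I$, the handicap is finite exactly when $Q$ is sufficient [13]. Throughout the paper,

$$K=1+4\kappa,\qquad \theta=1-1/K,\qquad \omega=\arccos\theta,\qquad \psi=2\arcsin K^{-1/2}.$$

We prove three results about problems that satisfy (2).

1. Suppose that the extrapolation factor of the algorithm is at most 2 and that $(2N+1)\omega<\pi$. In the worst case, no choice of directions makes $\|F(x_N)\|/\|F(x_0)\|$ smaller than
$$\left(\frac{\cos (N+\frac12)\omega}{\cos\frac12\omega}\right)^2 .$$
This is the square of the Chebyshev polynomial of the third kind at $\theta$. Conversely, from any strictly feasible point of any problem, suitable directions and parameters come arbitrarily close to this value, once two trivial pairs of variables are appended. The resulting iteration count is asymptotic to $\pi\sqrt{\kappa/2}$.

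2. If each direction minimizes the linearized residual and the step bound is large, halving the residual can take $K/7$ iterations, for every $\kappa\ge1$.

3. Every strictly feasible point can be joined to a solution by $\lceil\pi/(2\psi)\rceil$ segments inside its level set of $\|F\|$. Some problem needs this many.

The examples are P-matrix problems with a nondegenerate solution, and they start on the central path. For a fixed tolerance, their dimension is logarithmic in $\kappa$.

Earlier work on the handicap has concentrated on upper bounds. Interior-point methods need $O((1+\kappa)\sqrt q\log(1/\varepsilon))$ iterations [11]; see [12] for recent work on the speed of Newton steps. The handicap can be exponentially large [6], and E.-Nagy and Végh [9] show how to replace it by its best value under diagonal rescaling. We know of no earlier lower bound in terms of $\kappa$ with a matching upper bound.

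Counting the segments of a polygonal path is an established technique. Jarre [10] used it for descent paths of a quartic function, and Allamigeon, Benchimol, Gaubert and Joswig [1] used it near the central path of a linear program. Here the iterates need not stay near a central path. Our construction borrows two further ideas: repeated constraints, from Deza, Nematollahi and Terlaky [7], and the approximation of a conic by repeated folding, from Ben-Tal and Nemirovski [5]. The version of the latter for the parabola appears in [14] and [4].

Section 2 isolates the property of the iteration that we use, and Section 3 constructs the examples. The lower bounds are proved in Section 4 and their sharpness in Section 5. Section 6 contains the conclusions.

## 2 The Inexact-Newton iteration

Algorithm 2.1 of [3] has a step bound $\Delta>0$, an initial tolerance $\theta_0\in(0,1)$ and a maximal extrapolation factor $\bar\rho\ge1$. Whenever $x_{k+1}\neq x_k$, it produces $x_{k+1}=x_k+T_kd_k\ge0$, where $0<T_k\le\bar\rho$ and

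$$x_k+d_k\ge0,\qquad \|F(x_k)+F'(x_k)d_k\|\le\|F(x_k)\|,\qquad \|F(x_{k+1})\|\le\|F(x_k)\|. \tag{3}$$

Any sequence with these properties will be called a *Newton sequence*. Our lower bounds hold for all Newton sequences, so they do not depend on the line search.

For $x=(y,z)$ and $x'=(y',z')$, let

$$[x,x']=\tfrac12\,(y^Tz'+z^Ty').$$

This form is symmetric and bilinear, $[x,x]=f(x)$, and

$$F(x)+F'(x)(x'-x)=\begin{pmatrix}u(x')\\ 2[x,x']-f(x)\end{pmatrix}. \tag{4}$$

Given $\Gamma\ge1$, we say that $x,x'\ge0$ are *$\Gamma$-linked* if $\|u(x)\|$, $\|u(x')\|$ and $[x,x']$ are all at most $\Gamma$. A point $x\ge0$ with $\|F(x)\|\le\Gamma$ is $\Gamma$-linked to itself.

**Lemma 2.1.** *In a Newton sequence with $\|F(x_0)\|=1$, the points $x_k$ and $x_k+d_k$ are 1-linked, and the points $x_k$ and $x_{k+1}$ are $\max\{1,\bar\rho/2\}$-linked.*

**Proof.** The bounds on $u$ follow from (3) and (4), and so do $2[x_k,x_k+d_k]-f(x_k)\le1$ and $0\le f(x_k)\le1$. Hence, for $T\ge0$,

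$$[x_k,x_k+Td_k]\le(1-T/2)f(x_k)+T/2\le\max\{1,T/2\}.\qquad\square$$

The *padded form* of an HLCP has two additional pairs $(y_i,z_i)$, $i=q+1,q+2$, with equations $y_i-z_i=0$. A point of the original problem is identified with its extension by zeros. Padding preserves (2) and the solution set.

Both the lower and the upper bounds come from comparing $[x,x']$ with the scalar function

$$B(\xi,\xi')=\xi\xi'+\frac K2(\xi-\xi')^2=\frac K2\left((\xi'-\theta\xi)^2+(1-\theta^2)\xi^2\right). \tag{5}$$

The next lemma converts bounds on $B$ into bounds on angles.

**Lemma 2.2.** *Let $\Gamma\ge1$ and $A=\sqrt\Gamma/\cos(\omega/2)$.*

*(i) For all $\beta$, $B(A\cos\beta,A\cos(\beta+\omega))=\Gamma$. If $\xi,\xi'\ge0$ and $B(\xi,\xi')\le\Gamma$, then $\xi,\xi'\le A$ and*
$$\arccos(\xi'/A)\le\arccos(\xi/A)+\omega.$$

*(ii) Let $\xi=\sqrt\Gamma\cos\beta$ and $\xi'=\sqrt\Gamma\cos\beta'$, with $\beta,\beta'\in[0,\pi/2]$. Then*
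$$(1-t)^2\xi^2+2t(1-t)B(\xi,\xi')+t^2\xi'^2\le\Gamma\quad\text{for all }t\in[0,1] \tag{6}$$
*if and only if $|\beta-\beta'|\le\psi$.*

**Proof.** (i) We have $\frac K2A^2\sin^2\omega=A^2(1+\theta)/2=\Gamma$. So, by (5), the inequality $B(\xi,\xi')\le\Gamma$ is equivalent to

$$(\xi'-\xi\cos\omega)^2\le(A^2-\xi^2)\sin^2\omega,$$

and the cases of equality correspond. This gives the identity. It also gives $\xi\le A$ and, by symmetry, $\xi'\le A$. Writing $\xi=A\cos\beta$ with $\beta\in[0,\pi/2]$, we get $\xi'\ge A\cos(\beta+\omega)$. Since $\beta+\omega\le\pi$, the claim follows.

(ii) The right side of (6) minus the left side equals

$$(1-t)^2\,\Gamma\sin^2\beta+2t(1-t)(\Gamma-B(\xi,\xi'))+t^2\,\Gamma\sin^2\beta'.$$

This is nonnegative on $[0,1]$ exactly when $\Gamma-B(\xi,\xi')\ge-\Gamma\sin\beta\sin\beta'$, that is, when

$$\tfrac K2(\cos\beta-\cos\beta')^2\le1-\cos(\beta+\beta').$$

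By the half-angle formulas, this reads $K\sin^2\frac{\beta+\beta'}2\,\sin^2\frac{\beta-\beta'}2\le\sin^2\frac{\beta+\beta'}2$, which is equivalent to $|\beta-\beta'|\le\psi$. $\square$

With $A$ as in the lemma and $\cos_+\beta=\cos\min\{\beta,\pi/2\}$, we define

$$U_N(\Gamma)=A\cos_+\!\left(\arccos\frac1A+N\omega\right),\qquad W_N(\Gamma)=\sqrt\Gamma\cos_+\!\left(\arccos\frac1{\sqrt\Gamma}+N\psi\right).$$

Both sequences start at 1 and decrease to 0. Note that $U_N(1)=\cos_+((N+\frac12)\omega)/\cos\frac12\omega$.

## 3 The examples

We start from a linear program whose objective imitates a parabola. In its optimality conditions, we multiply some of the complementarity products by $K$.

Fix $\kappa\ge0$, $\Gamma\ge1$ and $\delta,\zeta\in(0,1)$. Let

$$n=\lceil\log_4(9\Gamma K/\delta)\rceil,\qquad m=\lceil(3n+1)/\zeta\rceil,\qquad a_j=3\sqrt\Gamma\,2^{-j},\qquad h=a_n^2/2,$$

so that $Kh\le\delta/2$. The program has variables $t=(t_0,\dots,t_n)$ and minimizes

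$$\varphi(t)=\sum_{j=1}^n\left(a_jt_{j-1}-a_j^2/2\right).$$

It has $3n+1$ *heavy* constraints,

$$t_j\ge0,\quad t_j\ge t_{j-1}-a_j,\quad t_j\ge a_j-t_{j-1}\quad(j=1,\dots,n),\qquad t_n\le a_n, \tag{7}$$

and $m$ *light* constraints, all of them copies of $t_0\ge0$. The number of constraints is

$$q=3n+1+m\le 8n/\zeta. \tag{8}$$

Write the constraints as $Et\ge e$, $t\ge0$, with one light constraint serving as the sign condition on $t_0$. Let $\mu$ be the multiplier of $Et\ge e$. The optimality conditions are $y,w\ge0$ and $y^Tw=0$, where

$$y=\begin{pmatrix}t\\ \mu\end{pmatrix},\qquad w=Sy+c,\qquad S=\begin{pmatrix}0&-E^T\\E&0\end{pmatrix},\qquad c=\begin{pmatrix}\nabla\varphi\\-e\end{pmatrix}.$$

Each pair $(y_i,w_i)$ consists of the slack and the multiplier of one constraint, in some order. Let $D$ be diagonal, with entries $K$ at the heavy indices and 1 at the light ones. Put

$$X=\{(y,z)\ge0\mid z=D(Sy+c)\}.$$

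A point of $X$ is a primal feasible $t$ together with an arbitrary dual feasible $\mu$.

We use three linear functions of $x=(y,z)\in\mathbb R^{2q}$. They are $g(x)=c^Ty$, the coordinate $s(x)=t_0$, and the sum $\lambda(x)$ of the $m$ coordinates that hold the light multipliers. We write

$$p=(s,\lambda),\qquad p^*=(\lambda,s),\qquad \xi=\|p\|/\sqrt2 .$$

Primes and tildes denote values at $x'$ and $\tilde x$.

On $X$, the function $g=y^Tw$ is the duality gap, and the light products add up to $s\lambda$. Hence $g\ge s\lambda\ge0$ on $X$. Skew-symmetry of $S$ gives $y^Tw'+w^Ty'=g+g'$, and the light indices contribute $s\lambda'+s'\lambda$ to this sum. Therefore, for $x,x'\in X$,

$$[x,x']=\frac K2(g+g')-\frac{K-1}2(s\lambda'+s'\lambda). \tag{9}$$

Completing the square, we also have

$$[x,x']=\frac K2(g-\theta^2\xi^2)+\frac K2(g'-\xi'^2)+\frac K4\|p'-\theta p^*\|^2. \tag{10}$$

The following lemma says that the least gap compatible with a given $p$ is $\xi^2$, up to an error $h$.

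**Lemma 3.1.** *(i) The set $X$ contains a positive point.*

*(ii) If $x\in X$ and $g\le2\Gamma$, then $p\in[0,a_0]^2$. If $x\in X$ and $p\in[0,a_0]^2$, then $g\ge\xi^2-h$.*

*(iii) Every element of $[0,a_0]^2$ equals $p(x)$ for some $x\in X$ with $g\le\xi^2+h$.*

**Proof.** Backward induction in (7) gives $0\le t_j\le a_j$ for $j=0,\dots,n$. Moreover, $t_j^2\ge(t_{j-1}-a_j)^2$. Adding these inequalities, we obtain

$$\varphi(t)\ge(t_0^2-t_n^2)/2\ge t_0^2/2-h. \tag{11}$$

For $r\in[0,a_0]$, define $t^r$ by $t_0^r=r$ and $t_j^r=|t^r_{j-1}-a_j|$. Then $t_j^r\in[0,a_j]$, so $t^r$ is feasible. The first inequality of (11) is an equality at $t^r$, whence

$$\varphi(t^r)\le r^2/2. \tag{12}$$

(i) For $r=a_0/3$ we have $t_j^r=a_j/3$. Adding a small positive constant at each step of the recursion therefore gives a strictly feasible $t$. The primal feasible set is bounded, so $t\ge0$, $Et\ge0$ has only the zero solution. By Ville's theorem of the alternative, $E^T\mu<0$ for some $\mu\ge0$, and we may take $\mu>0$. Since $\nabla\varphi\ge0$, this $\mu$ is strictly dual feasible.

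(ii) Write $g=\varphi(t)+\chi(\mu)$, with $\chi$ affine. Replacing $t$ by $t^r$ keeps the point in $X$ and does not change $\lambda$. So $\varphi(t^r)+\chi(\mu)\ge r\lambda$. By (11) and (12),

$$g\ge s^2/2-h+r\lambda-r^2/2\qquad\text{for all }r\in[0,a_0].$$

If $\lambda>a_0$, the choice $r=a_0$ gives $g\ge9\Gamma/2-h>2\Gamma$. If $\lambda\le a_0$, the choice $r=\lambda$ gives $g\ge\xi^2-h$. The bound $s\le a_0$ always holds.

(iii) Let $(r,r')\in[0,a_0]^2$, and let $\bar t$ minimize $\varphi(t)-r't_0$ subject to (7). Give the heavy constraints their optimal multipliers for this problem, and give the light constraints nonnegative multipliers with sum $r'$. This is a dual feasible point of the original program, with $\lambda=r'$. Its heavy products with $\bar t$ vanish, so $\varphi(\bar t)+\chi(\mu)=r'\bar t_0$. By (11), $\chi(\mu)\le r'^2/2+h$. Combining this $\mu$ with $t^r$ and using (12) gives the result. $\square$

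Newton sequences may leave the feasible set. We control this by giving a large weight to the linear equations, and at the same time we perturb the matrix. For $\tau>0$, let $M=D(S+\tau I)$. Then

$$\sum_i v_i(Mv)_i/D_{ii}=\tau\|v\|^2\qquad\text{for all }v.$$

Thus $M$ is a P-matrix. Also, the negative products $v_i(Mv)_i$ have total size at most $K$ times that of the positive ones, which is (2). The same scaling argument appears in [11].

Our example is problem (1) with

$$u(x)=\tau^{-1}(My+Dc_\tau-z), \tag{13}$$

where $\|c_\tau-c\|\le\tau$. We choose $c_\tau$ outside the finitely many hyperplanes on which the unique solution can be degenerate. The hypotheses of Theorems 4.1 and 4.4 of [3] then hold. Replacing $F(x)$ by $\tau^2F(x/\tau)$ turns (13) into an ordinary linear complementarity problem, with $R=-I$.

**Theorem 3.2.** *For $\tau$ small enough, problem (13) has a strictly feasible point $x_0$ at which every product $y_iz_i$ equals $1/q$. In particular, $\|F(x_0)\|=1$. Both the problem and its padded form have the following properties.*

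*(a) $s(x_0)\lambda(x_0)\ge1-\zeta$.*

*(b) If $x$ and $x'$ are $\Gamma$-linked, then $[x,x']\ge B(\xi,\xi')-\delta$.*

*(c) There is $C_0$ such that, for every $x\ge0$ with $\|F(x)\|\le1$, some feasible $\tilde x$ with $\|\tilde x\|\le C_0$ satisfies*
$$[x,\tilde x]\ge\frac{1+\theta}2\,\xi^2-\delta \tag{14}$$
*and, for every $x'$ that is $\Gamma$-linked to $x$,*
$$[x,x']\ge[x,\tilde x]+\frac K4\|p'-\theta p^*\|^2-\delta. \tag{15}$$

**Proof.** Let $X_0=\{x\in X\mid g\le2\Gamma\}$. We first show that, as $\tau\to0$, $\Gamma$-linked pairs stay bounded and all their limit points lie in $X_0\times X_0$.

Let $x\ge0$ satisfy $\|u(x)\|\le\Gamma$, and put $w=D^{-1}z$. Then

$$w=Sy+c+\tau y+r,\qquad \|r\|\le(1+\Gamma)\tau .$$

Let $\hat x$ be a positive point of $X$, and let $\hat w=S\hat y+c$. Skew-symmetry gives

$$\hat y^Tw+\hat w^Ty=g(\hat x)+g(x)+\hat y^T(\tau y+r).$$

So there are $c_1,c_2>0$, independent of $\tau$, such that $g(x)\ge c_1\|x\|-c_2$ for small $\tau$. The same computation with $\tau=0$ and $r=0$ shows that $g$ has bounded level sets on $X$. If $x$ and $x'$ are $\Gamma$-linked, then $z\ge w\ge0$ and $z'\ge w'\ge0$ imply

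$$2\Gamma\ge y^Tw'+w^Ty'\ge g+g'-(1+\Gamma)\tau\,(\|x\|+\|x'\|).$$

This proves boundedness. Any limit pair lies in $X\times X$ and satisfies $g+g'\le2\Gamma$, which proves the claim.

Next, every $x\in X$ is a limit of strictly feasible points of (13) as $\tau\to0$. To see this, take $y_\tau=(1-\sqrt\tau)y+\sqrt\tau\,\hat y$ and determine $z_\tau$ from $u=0$. Then $z_\tau=(1-\sqrt\tau)z+\sqrt\tau\,\hat z+O(\tau)>0$.

In particular, (13) is strictly feasible, and so the central point $x_0$ exists. This classical fact is included in Lemma 5.1 below. The point $x_0$ is linked to itself, and each of its limit points has $s\lambda=m/q>1-\zeta$. This gives (a).

On $X_0\times X_0$, formula (9), Lemma 3.1(ii) and the inequality $s\lambda'+s'\lambda\le2\xi\xi'$ give

$$[x,x']\ge B(\xi,\xi')-Kh\ge B(\xi,\xi')-\delta/2 .$$

Pairs violating (b) for arbitrarily small $\tau$ would have a limit point violating this inequality. So (b) holds for small $\tau$.

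For (c), let $C_0-1$ bound the norm on $\{x\in X\mid g\le a_0^2+h\}$. Suppose that (c) fails at points $x^j$, for parameters $\tau_j\to0$. We may assume that $x^j\to x\in X_0$. By Lemma 3.1, there is $\tilde x\in X$ with $\tilde p=\theta p^*$ and $|\tilde g-\tilde\xi^2|\le h$. By (10) and the identity $K(1-\theta^2)=1+\theta$, this pair $x,\tilde x$ satisfies (14), and (15) for all $x'\in X_0$, with $\delta/2$ in place of $\delta$.

Choose $\tilde x^j\to\tilde x$ with $\tilde x^j$ feasible for $\tau_j$. For large $j$, we have $\|\tilde x^j\|\le C_0$, and (14) holds for $x^j,\tilde x^j$. So (15) must fail at some point linked to $x^j$. These points have a limit point in $X_0$, which contradicts the previous paragraph.

Finally, consider the padded form. Deleting the new coordinates does not increase $\|u\|$, $\|F\|$ or $[x,x']$, and it changes neither $p$ nor $[x,\tilde x]$. So (a)–(c) carry over. $\square$

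## 4 Lower bounds

The first theorem of this section places no restriction on how the iterates are computed.

**Theorem 4.1.** *Let $\Gamma\ge1$ and $\varepsilon>0$. There is $C=C(\Gamma,\varepsilon)$ such that, for every $\kappa\ge0$, one of the problems of Theorem 3.2 has dimension $q\le C\log(2+\kappa)$ and satisfies the following, with or without padding.*

*(i) If the consecutive terms of $x_0,x_1,\dots,x_N$ are $\Gamma$-linked, then*
$$\|F(x_N)\|\ge U_N(\Gamma)^2-\varepsilon .$$
*In particular, this holds for every Newton sequence with $\bar\rho\le2\Gamma$.*

*(ii) If $\|F\|\le\Gamma$ on the polygonal path with vertices $x_0,x_1,\dots,x_N\ge0$, then*
$$\|F(x_N)\|\ge W_N(\Gamma)^2-\varepsilon .$$

**Proof.** Apply Theorem 3.2 with $2\Gamma$ in place of $\Gamma$ and with $\zeta=\delta$, where $\delta$ is chosen below. Write $\xi_k=\xi(x_k)$. By (a), $\xi_0^2\ge1-\delta$. We may assume that $\|F(x_N)\|\le1$, since otherwise there is nothing to prove. Then (b), with $x=x'=x_N$, gives

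$$\|F(x_N)\|\ge\xi_N^2-\delta. \tag{16}$$

In case (i), property (b) gives $B(\xi_k,\xi_{k+1})\le\Gamma+\delta$. Put $A_\delta=\sqrt{\Gamma+\delta}/\cos(\omega/2)$. By Lemma 2.2(i),

$$\xi_N\ge A_\delta\cos_+\!\left(\arccos\frac{\sqrt{1-\delta}}{A_\delta}+N\omega\right). \tag{17}$$

In case (ii), for $t\in[0,1]$,

$$(1-t)^2f(x_k)+2t(1-t)[x_k,x_{k+1}]+t^2f(x_{k+1})=f((1-t)x_k+tx_{k+1})\le\Gamma. \tag{18}$$

Taking $t=1/2$ shows that $x_k$ and $x_{k+1}$ are $2\Gamma$-linked. Applying (b) to the three terms of (18), we obtain (6) for $\xi_k,\xi_{k+1}$, with $\Gamma+\delta$ in place of $\Gamma$. By Lemma 2.2(ii),

$$\xi_N\ge\sqrt{\Gamma+\delta}\,\cos_+\!\left(\arccos\sqrt{\frac{1-\delta}{\Gamma+\delta}}+N\psi\right). \tag{19}$$

As $\delta\to0$, the right sides of (17) and (19) tend to $U_N(\Gamma)$ and $W_N(\Gamma)$. The convergence is uniform in $\kappa$ and $N$, because $\cos(\omega/2)\in[2^{-1/2},1]$ and the functions $\arccos$ and $\cos_+$ are uniformly continuous. By (16), some $\delta$ depending only on $\Gamma$ and $\varepsilon$ gives both inequalities. The bound on $q$ follows from (8), and the statement on Newton sequences from Lemma 2.1. $\square$

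**Remark.** Since $A\le\sqrt{2\Gamma}$ and $\omega\le\frac\pi2K^{-1/2}$, we have $U_N(\Gamma)\ge1-2.23\,N\sqrt{\Gamma/K}$. With $\varepsilon=0.01$, halving the residual therefore takes at least $\frac18\sqrt{K/\Gamma}$ iterations. The value $\bar\rho=8$ used in the experiments of [3] corresponds to $\Gamma=4$.

This bound also applies to interior-point methods. Let $d=(d_y,d_z)$ keep $u=0$ and satisfy

$$z_i[d_y]_i+y_i[d_z]_i=\gamma f(x)/q-y_iz_i,\qquad i=1,\dots,q,$$

with $\gamma\in[0,1]$. Then $[x,x+\alpha d]\le f(x)$ for all $\alpha\ge0$. So the iterates of any feasible method that uses these directions and keeps $f\le\Gamma$ are $\Gamma$-linked. For fixed $\Gamma$, no such method can halve $f$ in a number of steps polynomial in $q$ and $\log\kappa$, even from a point on the central path.

In [3], the direction is found by approximately minimizing the linearized residual. We call a Newton sequence *$\eta$-accurate* if, whenever $x_{k+1}\ne x_k$,

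$$\|F(x_k)+F'(x_k)d_k\|\le\min_{x_k+d\ge0,\ \|d\|_\infty\le\Delta}\|F(x_k)+F'(x_k)d\|+\eta\|F(x_k)\|. \tag{20}$$

This measures accuracy by function values, whereas [3] uses projected gradients. In both conventions, $\eta=0$ means exact solution. The next lower bound grows as the accuracy improves.

**Theorem 4.2.** *Let $\kappa\ge1$ and $\bar\rho\ge1$. One of the problems of Theorem 3.2 has dimension $O(\log(\bar\rho K))$ and satisfies the following, with or without padding. If $\Delta$ is large enough, then for every $\eta\ge0$, every $\eta$-accurate Newton sequence from $x_0$ with $\|F(x_N)\|\le1/2$ has*

$$N\ge\frac{K}{7\,(1+\sqrt{\bar\rho\,\eta K})}.$$

**Proof.** Take $\Gamma=\max\{1,\bar\rho/2\}$, $\zeta=0.04$ and $\delta=1/(100\bar\rho K)$. The set $\{x\ge0\mid\|F(x)\|\le1\}$ is bounded, by the proof of Theorem 3.2, and padding keeps it bounded. Let $\Delta$ be so large that $\tilde x-x$ is always admissible in (20), where $\tilde x$ is given by (c).

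Put $\nu=(s+\lambda)/2$ and $\nu_k=\nu(x_k)$. Since $\sqrt{s\lambda}\le\nu\le\xi$, properties (a) and (b) give

$$\nu_0>0.979,\qquad \nu_k\le\sqrt{1+\delta},\qquad \nu_N\le\sqrt{1/2+\delta}<0.8 .$$

Consider an iteration with $\nu_k\ge0.8$ and $x_{k+1}\ne x_k$, and let $\tilde x$ correspond to $x_k$. Since $\theta\ge4/5$, inequality (14) gives $2[x_k,\tilde x]\ge1\ge f(x_k)$. By (4), the linearized residual at $\tilde x$ therefore has norm $2[x_k,\tilde x]-f(x_k)$. So (20) implies

$$[x_k,x_k+d_k]\le[x_k,\tilde x]+\eta/2. \tag{21}$$

Let $x'=x_k+Td_k$, where $T=\max\{1,T_k\}$. By Lemma 2.1, $x'$ is $\Gamma$-linked to $x_k$. Applying (15) to the point $x_k$ itself gives $f(x_k)\ge[x_k,\tilde x]-\delta$. Together with (21), this yields

$$[x_k,x']=T[x_k,x_k+d_k]-(T-1)f(x_k)\le[x_k,\tilde x]+T\eta/2+(T-1)\delta .$$

Now (15) at $x'$ gives $\frac K4\|p'-\theta p^*(x_k)\|^2\le\bar\rho(\eta/2+\delta)$. Hence

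$$\nu(x')\ge\theta\nu_k-\sqrt{\bar\rho(\eta+2\delta)/K}.$$

The point $x_{k+1}$ lies between $x_k$ and $x'$, and $\nu$ is linear. Therefore

$$\nu_k-\nu_{k+1}\le\frac{\sqrt{1+\delta}}K+\sqrt{\frac{2\bar\rho\delta}K}+\sqrt{\frac{\bar\rho\eta}K}\le\frac{1.15}K\left(1+\sqrt{\bar\rho\eta K}\right).$$

Such iterations must take $\nu_k$ from above $0.979$ to below $0.8$. Since $0.179/1.15>1/7$, the result follows. $\square$

## 5 Sharpness of the bounds

On the examples, $[x,x']$ is essentially bounded below by $B$ for all linked pairs. We now show that every strictly feasible problem contains a family of points on which the opposite inequality holds. These points form the weighted central path of [11]. We include a proof of their existence for completeness.

**Lemma 5.1.** *Assume (2), and let $x_0$ be strictly feasible. Every positive vector is the vector of products $(y_iz_i)$ of some feasible point. Moreover, there are feasible points $x(\xi)$, $\xi\in[0,1]$, positive for $\xi>0$, such that*

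$$x(1)=x_0,\qquad f(x(\xi))=\xi^2f(x_0),\qquad [x(\xi),x(\xi')]\le B(\xi,\xi')f(x_0). \tag{22}$$

**Proof.** For $x,x'\ge0$, the arithmetic-geometric mean inequality gives

$$(y_i-y_i')(z_i-z_i')\le\left(\sqrt{y_iz_i}-\sqrt{y_i'z_i'}\right)^2.$$

If both points are feasible, (2) then implies

$$2[x,x']\le f(x)+f(x')+4\kappa\sum_i\left(\sqrt{y_iz_i}-\sqrt{y_i'z_i'}\right)^2. \tag{23}$$

The Jacobian of $x\mapsto(u(x),y_1z_1,\dots,y_qz_q)$ is nonsingular at positive points. Indeed, a vector $(v,w)$ in its kernel has $Qv+Rw=0$ and $v_iw_i=-z_iv_i^2/y_i\le0$, so it vanishes by (2). Hence the attainable positive product vectors form an open set.

By (23) with $x'=x_0$, feasible points with bounded products are bounded. So this set is also closed in the open orthant. Being nonempty, it is the whole open orthant.

For $0<\xi<1$, let $x(\xi)$ have $\xi^2$ times the products of $x_0$. Let $x(0)$ be a limit point as $\xi\to0$. Then (23) becomes the inequality in (22). $\square$

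The first consequence is that Theorem 4.1(ii) is exact.

**Theorem 5.2.** *Assume (2), let $x_0$ be strictly feasible and let $\Gamma\ge1$. For every $N$, there is a feasible polygonal path from $x_0$, with at most $N$ segments, along which $\|F\|\le\Gamma\|F(x_0)\|$ and at whose end $\|F\|=W_N(\Gamma)^2\|F(x_0)\|$.*

*Over all such problems and points, the largest number of segments needed to reach a solution inside $\{x\ge0\mid\|F(x)\|\le\Gamma\|F(x_0)\|\}$ is exactly*

$$\left\lceil\frac{\arcsin\Gamma^{-1/2}}{2\arcsin K^{-1/2}}\right\rceil. \tag{24}$$

**Proof.** Take the vertices $x(W_k(\Gamma))$, $k=0,\dots,N$. By the identity in (18), by (22) and by Lemma 2.2(ii), we have $f\le\Gamma f(x_0)$ on each segment.

The number (24) is the least $N$ with $W_N(\Gamma)=0$, so this many segments suffice. If $N$ is smaller, Theorem 4.1(ii) with $\varepsilon<W_N(\Gamma)^2$ gives a problem on which $N$ segments do not. $\square$

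These vertices need not form a Newton sequence, because $f$ may increase at the start of a segment. Padding removes this obstacle. We let the two new pairs take turns in holding $f$ near its initial value, while the original variables advance.

**Theorem 5.3.** *Assume (2), and let $x_0$ be strictly feasible, $N\ge1$ and $\varepsilon>0$. If $\theta_0$ is close enough to 1 and $\Delta$ is large enough, then Algorithm 2.1 of [3], applied to the padded problem, has a run from $x_0$ with full steps and no extrapolation such that*

$$\|F(x_N)\|\le\left(U_N(1)^2+\varepsilon\right)\|F(x_0)\| .$$

**Proof.** Choose $0<\omega'<\min\{\omega,\pi/(2N+1)\}$ and put

$$\xi_k=\frac{\cos(k+\frac12)\omega'}{\cos\frac12\omega'},\qquad k=0,\dots,N.$$

Then $1=\xi_0>\dots>\xi_N>0$. If $\omega'$ is close to its upper limit, then $\xi_N^2\le U_N(1)^2+\varepsilon$. By Lemma 2.2(i), $B(\xi_k,\xi_{k+1})$ would equal 1 if $K$ were replaced by the larger number $1/(1-\cos\omega')$. Hence $B(\xi_k,\xi_{k+1})<1$.

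Choose levels $1=\ell_0>\ell_1>\dots>\ell_{N-1}$, all larger than $\xi_1^2$ and than every $B(\xi_k,\xi_{k+1})$. Put $\ell_N=\xi_N^2$. Let $x_k$ agree with $x(\xi_k)$ in the original coordinates, and set

$$y_i=z_i=\sqrt{(\ell_k-\xi_k^2)f(x_0)}$$

for $i=q+1$ if $k$ is odd, and for $i=q+2$ if $k$ is even. The other new pair is zero.

Each $x_k$ is feasible, and $f(x_k)=\ell_kf(x_0)$. The new coordinates contribute nothing to $[x_k,x_{k+1}]$, so (22) gives

$$0<[x_k,x_{k+1}]<f(x_k).$$

Let $d_k=x_{k+1}-x_k$. By (4), $\|F(x_k)+F'(x_k)d_k\|<\|F(x_k)\|$. Also $\|F(x_{k+1})\|<\|F(x_k)\|$. Take $\theta_0<1$ so that both left sides are at most $\theta_0\|F(x_k)\|$ for all $k<N$. Take $\Delta$ at least as large as the size of every $d_k$.

Then each $d_k$ is admissible. The sufficient decrease test of [3] for a full step is

$$\|F(x_k+d_k)\|\le\left(1-\sigma(1-\theta_0^2)/2\right)\|F(x_k)\|,$$

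with $\sigma\in(0,1)$. It is passed, because the factor on the right is at least $(1+\theta_0^2)/2\ge\theta_0$. $\square$

Thus, for padded problems and $\bar\rho\le2$, the bound of Theorem 4.1(i) cannot be improved. The least $N$ for which suitable runs reach every positive tolerance on all these problems is

$$\left\lceil\frac{\pi}{2\omega}-\frac12\right\rceil\sim\pi\sqrt{\kappa/2}.$$

**Remark.** The number $\theta=4\kappa/(1+4\kappa)$ is also the smallest Inexact-Newton tolerance that (2) guarantees at strictly feasible points, when the step is not bounded.

Indeed, $2B(1,\theta)-1=\theta$. By (4) and (22), the direction $x(\theta)-x_0$ meets this tolerance, after shortening it if the linearized value of $f$ is negative. Conversely, (5) gives $2B(\xi,\xi')\ge(1+\theta)\xi^2$. So, at the point $x_0$ of Theorem 3.2, properties (a) and (b) show that every direction has linearized residual at least $\theta-2\zeta-2\delta$.

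## 6 Conclusions

The results of [3] exclude stationary points that are not solutions. We have shown that, under the same hypotheses, the number of iterations can still grow like the square root of the handicap, for every choice of directions. For level-set paths, and for the algorithm on padded problems with $\bar\rho\le2$, the worst case is determined exactly.

Eisenstat and Walker [8] pointed out that solving Newton subproblems too accurately can be counterproductive. Theorems 4.2 and 5.3 show that the loss in outer iterations can be quadratic. For $\kappa=10^4$ there is a padded problem on which exact subproblem solutions need more than 5700 iterations to halve the residual, while suitable inexact directions reach any prescribed tolerance in 222 iterations.

The results have three limitations. First, the good directions of Section 5 are built from points of a weighted central path, and we do not claim that they are cheap to compute. Second, our examples become monotone after a diagonal rescaling. The bounds therefore do not apply to methods that rescale the problem, such as that of [9].

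Third, we have not determined the worst case for the algorithm without padding. The points $x(r^k)$, with $\max\{0,1-2/K\}<r<1$, form a Newton sequence, so $O(1+\kappa)$ iterations suffice to halve the residual. Our lower bound is $\Omega(\sqrt\kappa)$, and the gap between the two remains open.
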